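# ONE INEQUALITY SUFFICES: A SHORT CONVERGENCE PROOF FOR RANDOMIZED CORRECTION IN CONTEXTUAL BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RCSL-GA method of Anonymous (2027) for contextual stochastic bilevel optimization satisfies $\mathbb E\|\nabla F(\widehat x_T)\|^2=O(\sqrt{(1+p^{-1})/T})$, where $p$ is its correction probability. We give a simpler proof of this theorem for the same algorithm, assumptions, and parameters. One application of the mean value theorem to a Lagrangian yields a single inequality, which supplies the differentiability of the objective, the hypergradient formula, the descent inequality, and the bias bound. The proof never differentiates the lower solution map, compares inverse Hessians, or establishes Lipschitz continuity of a hypergradient. The oracle complexities follow unchanged.

## 1 INTRODUCTION

In contextual stochastic bilevel optimization (CSBO; Hu et al., 2023), one decision $x$ is evaluated against a family of lower problems indexed by a random context $\xi$. The problem is

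$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_\xi F_\xi(x),\qquad F_\xi(x):=f_\xi\big(x,y^\star(x;\xi)\big),\qquad y^\star(x;\xi):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}G_\xi(x,y),\tag{1}$$

where $f_\xi:=\mathbb E_{\eta|\xi}f(\cdot,\cdot;\eta,\xi)$ and $G_\xi:=\mathbb E_{\eta|\xi}g(\cdot,\cdot;\eta,\xi)$.

Anonymous (2027) shows that a single-loop method with one lower state for all contexts can optimize the wrong objective. That paper's remedy, randomly corrected single-loop gradient averaging (RCSL-GA), adds a context-specific correction at random iterations. Its main guarantee, Theorem 3 there, is convergence at rate $T^{-1/2}$ in expected squared gradient norm.

The original proof follows the usual route in bilevel optimization. It differentiates $y^\star$ and expresses $\nabla F$ through an inverse Hessian. It then carries Lipschitz constants through the inverse, two products, and a composition. The algorithm computes none of these objects, which suggests a question:

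*Can RCSL-GA be analyzed without studying the regularity of the implicit hypergradient?*

It can. For **every** vector $z$, the Lagrangian $f_\xi-\langle z,\nabla_2G_\xi\rangle$ equals $F_\xi$ on the graph of $y^\star$. We may therefore hold $z$ fixed, even at an inexact value, and never ask how the exact multiplier varies. This note makes two contributions.

- We show that any approximate lower solution and bounded multiplier give a first-order model of $F_\xi$ with an explicit error (Lemma 1). This replaces both the smoothness analysis and the bias decomposition.
- We deduce the convergence theorem and its oracle complexities at full strength (Theorem 2 and Corollary 3), using only elementary calculus and conditional expectation.

## 2 RELATED WORK

**Analysis of inexact hypergradients.** The approach through Lipschitz bounds on the implicit gradient goes back at least to Ghadimi & Wang (2018). Grazzi et al. (2023) give a modular version for a double-loop method. Ehrhardt & Roberts (2023, Theorem 10) bound the hypergradient error by the lower error and the linear-system residual, the same two quantities that we use. Their proof passes through Lipschitz continuity of the inverse Hessian. Ji et al. (2021, Proposition 3) and Arbel & Mairal (2022, Proposition 4) already exploit the fact that noise in the linear solve need not contribute to the bias.

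**Lagrangian and adjoint arguments.** Computing derivatives through a Lagrangian is the classical adjoint method (Céa, 1986). In shape optimization, Ito et al. (2008) differentiate the cost using only Lipschitz continuity of the state; see also Sturm (2020). We borrow this idea. In bilevel optimization, Gu et al. (2026) build an algorithm on the same Lagrangian, use its smoothness for bounded multipliers, and bound $\|\nabla F\|$ by its partial gradients. They take the gradient formula from the implicit function theorem. Our inequality is also similar in form to the inexact oracles of Devolder et al. (2014).

**Relation to our work.** The only earlier proof of Theorem 2 that we know is in Anonymous (2027, Appendix E). We keep its pathwise bound on the auxiliary states and its use of their conditional means. We also keep the final telescoping argument, which is standard (Ghadimi & Lan, 2013). Our change is to apply the adjoint argument quantitatively at an inexact state and multiplier, so that descent and bias follow from one estimate.

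## 3 FROM THE LAGRANGIAN TO A FIRST-ORDER MODEL

Subscripts $1$ and $2$ denote derivatives in $x$ and $y$. We use Euclidean and operator norms.

**Assumption 1.** *There is a convex set $\mathcal U$ with nonempty interior that contains every point $(x,y^\star(x;\xi))$ and, almost surely, every point queried by the algorithm. The following hold with constants independent of the sample, the context, and the horizon.*

*(i) Each sample function $f$ is $C^1$ and each $g$ is $C^2$. The functions $f_\xi,G_\xi$ and their averages over $\xi$ are finite.*

*(ii) Each $g(x,\cdot;\eta,\xi)$ is $\mu$-strongly convex, with $\mu>0$.*

*(iii) On $\mathcal U$, the maps $f,g,\nabla f,\nabla g,\nabla^2g$ have Lipschitz constants $M,L_{g,0},L_{f,1},L,L_{g,2}$, respectively.*

*(iv) Sample derivatives are unbiased, and $\mathbb E_{\eta|\xi}\|\nabla g-\nabla G_\xi\|^2\le\sigma^2$ on $\mathcal U$.*

*(v) The derivatives in (i) commute with expectation over $\eta$ and $\xi$.*

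These are the hypotheses of the original theorem, where $\mu,M,L,\sigma$ are written $\mu_g,L_{f,0},L_{g,1},\sigma_{g,1}$. We omit its variance bounds for $\nabla f$ and $\nabla^2g$, which are not needed. By (i)–(iii), on $\mathcal U$,

$$\|\nabla f\|\le M,\qquad\|\nabla g\|\le L_{g,0},\qquad\|\nabla^2g\|\le L,\qquad\mu I\preceq\nabla^2_{22}g\preceq LI.\tag{2}$$

Batch averages and expectations inherit (2) and the Lipschitz constants.

Write $A_\xi:=\nabla^2_{12}G_\xi$ and $H_\xi:=\nabla^2_{22}G_\xi$. The partial gradients of the Lagrangian in $x$ and $y$ are

$$D_\xi(x,y,z):=\nabla_1f_\xi(x,y)-A_\xi(x,y)z,\qquad r_\xi(x,y,z):=\nabla_2f_\xi(x,y)-H_\xi(x,y)z.$$

Given the initial auxiliary state $z_0$, set

$$Z:=\max\{\|z_0\|,M/\mu\},\qquad B:=M+LZ,\qquad\Lambda:=L_{f,1}+L_{g,2}Z,\qquad\kappa:=1+L/\mu.$$

**Lemma 1 (First-order model).** *Under Assumption 1, let $(x,y)\in\mathcal U$ and $\|z\|\le Z$. For every $\xi$ and every $h\in\mathbb R^{d_x}$,*

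$$\big|F_\xi(x+h)-F_\xi(x)-\langle D_\xi(x,y,z),h\rangle\big|\le\kappa\,\mathcal E_\xi(x,y,z)\|h\|+\Lambda\kappa^2\|h\|^2,\tag{3}$$

*where $\mathcal E_\xi(x,y,z):=\Lambda\|y-y^\star(x;\xi)\|+\|r_\xi(x,y,z)\|$.*

Appendix A contains the proof.

## 4 THE RANDOMLY CORRECTED METHOD

We restate RCSL-GA in this notation. A hat means that derivatives are replaced by averages over a fresh batch. With a subscript $\xi$, the batch comes from $\mathbb P_{\eta|\xi}$. Without it, each derivative uses its own batch of $m_s$ joint samples $(\xi,\eta)$, and so estimates the context average.

**Algorithm 1** RCSL-GA (Anonymous, 2027, Algorithms 1–2)

Starting from $(x_0,y_0,z_0)$, repeat for $t=0,\dots,T-1$:

1. Compute $\widehat S_t=\widehat D(x_t,y_t,z_t)$ and independently draw $I_t\sim\mathrm{Bernoulli}(p)$.
2. If $I_t=1$, let $\widetilde C_t$ be the average of $B_c$ independent runs of the following procedure.
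   - Draw $\xi$, and set $u_0=y_t$ and $a_0=z_t$.
   - Take $K$ steps $u_{k+1}=u_k-\tau\widehat{\nabla_2G}_\xi(x_t,u_k)$ with batch size $N_y$. Put $u=u_K$.
   - Take $K$ steps $a_{k+1}=a_k+\tau\widehat r_\xi(x_t,u,a_k)$ with batch size $N_z$.
   - Return $\widehat D_\xi(x_t,u,a_K)-\widehat D_\xi(x_t,y_t,z_t)$, using one batch of size $N_e$ for both terms.
3. Set $v_t=\widehat S_t+(I_t/p)\widetilde C_t$ and $x_{t+1}=x_t-\alpha v_t$.
4. Set $y_{t+1}=y_t-\tau\widehat{\nabla_2G}(x_{t+1},y_t)$ and $z_{t+1}=z_t+\tau\widehat r(x_{t+1},y_t,z_t)$.

Output $\widehat x_T=x_R$, with $R$ independent and uniform on $\{0,\dots,T-1\}$.

In the analysis, $\widetilde C_t$ is drawn at every iteration, independently of $I_t$, and discarded when $I_t=0$. This does not change the law of the iterates.

## 5 CONVERGENCE AND COMPLEXITY

### 5.1 Stationarity and Oracle Calls

**Theorem 2 (Anonymous, 2027, Theorem 3).** *Suppose Assumption 1 holds and $\inf F>-\infty$, and put $\Delta:=F(x_0)-\inf F$. Let the initial states be deterministic, let $p\in(0,1]$, and let $m_s,B_c,N_e,T$ be positive integers. Set $\tau=1/(2L)$, $q=1-\mu\tau$, $P=1+p^{-1}$, and*

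$$\alpha=\frac1{\sqrt{PT}},\qquad K=\max\left\{1,\left\lceil\frac{\log T}{4\log(1/q)}\right\rceil\right\},\qquad N_y=\max\{1,\lceil\sigma^2\sqrt T\rceil\},\qquad N_z=1.$$

*Then $\mathbb E\|\nabla F(\widehat x_T)\|^2\le C_p/\sqrt T$, where*

$$C_p:=(2\Delta+10\Lambda\kappa^2B^2)\sqrt P+c^2,\qquad c:=\kappa\left(\frac{\Lambda(L_{g,0}+1)}{\mu}+B\right).\tag{4}$$

*In particular, $C_p$ does not depend on $T$, and $C_p=O(\sqrt{1+p^{-1}})$.*

The proof uses Lemma 1 twice. At the exact lower solution and multiplier, $\mathcal E_\xi=0$ and (3) gives the descent inequality. At the computed lower solution and the mean of the computed multiplier, $\mathbb E\mathcal E_\xi=O(T^{-1/4})$ and (3) bounds the bias.

**Corollary 3 (Anonymous, 2027, Corollary 4).** *For $\epsilon\in(0,1]$, the horizon $T=\max\{1,\lceil C_p^2\epsilon^{-4}\rceil\}=O((1+p^{-1})\epsilon^{-4})$ gives $\mathbb E\|\nabla F(\widehat x_T)\|^2\le\epsilon^2$. With $p,m_s,B_c,N_e$ fixed, the expected numbers of first- and second-order oracle calls are $\widetilde O(\epsilon^{-4}+\sigma^2\epsilon^{-6})$ and $\widetilde O(\epsilon^{-4})$.*

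Both statements are proved in Appendix B.

### 5.2 Comparison with the Original Proof

Table 1 lists the steps that are removed or shortened. Of the four maps whose Lipschitz continuity the original proof derives, only $y^\star$ remains. The one new map, the gradient of the Lagrangian, is Lipschitz directly by Assumption 1(iii).

Table 1: Steps in Anonymous (2027, Appendix E.1) and their counterparts here.

| Original step | Here |
|---|---|
| Perturbation identity for inverse Hessians | Not needed |
| Lipschitz bound for $H_\xi^{-1}\nabla_2f_\xi$ | Not needed |
| Lipschitz bound for $\nabla_1f_\xi-A_\xi H_\xi^{-1}\nabla_2f_\xi$ | Not needed |
| Derivative of $y^\star$ and chain rule | Not needed |
| Lipschitz bound for $\nabla F$ | Not needed |
| Differentiation under $\mathbb E_\xi$ and descent lemma | Average (3) |
| Bias decomposition through an intermediate linear system | Average (3) |
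| Mean-square recursion for the lower solve | Triangle inequality |

The explicit constant (4) differs from the one in the original proof, and we do not claim that it is smaller. Both are $O(\mu^{-5}\sqrt P+\mu^{-6})$ as $\mu\to0$ with the other problem constants fixed.

## 6 CONCLUSION

Holding the multiplier fixed reduces the bilevel part of the analysis of RCSL-GA to one mean value estimate. The rest is a linear contraction and a telescoping sum. Lemma 1 does not refer to the algorithm, so it is also available for other methods that approximate the lower solution and its multiplier.

## A PROOF OF LEMMA 1

*Proof.* Let $w=(x,y^\star(x;\xi))$, $w'=(x+h,y^\star(x+h;\xi))$, and $\delta=w'-w=(h,d)$. The segment $[w,w']$ lies in $\mathcal U$, and $\nabla_2G_\xi$ vanishes at both ends. Rolle's theorem, applied to $s\mapsto\langle\nabla_2G_\xi(w+s\delta),d\rangle$, gives a point of the segment at which

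$$\mu\|d\|^2\le\langle d,H_\xi d\rangle=-\langle h,A_\xi d\rangle\le L\|h\|\|d\|.$$

Hence $\|\delta\|\le\kappa\|h\|$.

The function $\ell:=f_\xi-\langle z,\nabla_2G_\xi\rangle$ agrees with $f_\xi$ at $w$ and $w'$. Its gradient $\nabla f_\xi-\nabla^2G_\xi\binom0z=(D_\xi,r_\xi)$ is $\Lambda$-Lipschitz on $\mathcal U$. By the mean value theorem, for some $\bar w\in[w,w']$,

$$\begin{aligned}F_\xi(x+h)-F_\xi(x)&=\langle\nabla\ell(\bar w),\delta\rangle\\&=\langle D_\xi(x,y,z),h\rangle+\langle r_\xi(x,y,z),d\rangle+\langle\nabla\ell(\bar w)-\nabla\ell(x,y),\delta\rangle.\end{aligned}$$

Since $\|\bar w-(x,y)\|\le\|y-y^\star(x;\xi)\|+\|\delta\|$, the sum of the last two terms has absolute value at most $\mathcal E_\xi(x,y,z)\|\delta\|+\Lambda\|\delta\|^2$. This proves (3). $\square$

## B CONVERGENCE PROOFS

### B.1 Proof of Theorem 2

*Proof.* Put $\rho=T^{-1/4}$. The schedule ensures $q^K\le\rho$ and $\sigma/\sqrt{N_y}\le\rho$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$.

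**One contraction.** For symmetric $Q$ with $\mu I\preceq Q\preceq LI$ and any vectors $e,b$,

$$\|(I-\tau Q)e+\tau b\|\le q\|e\|+\tau\|b\|,\qquad\text{where }\frac{\tau}{1-q}=\frac1\mu.\tag{5}$$

We use this three times.

(a) Every auxiliary update, shared or contextual, has the form in (5), with $Q$ a batch Hessian and $\|b\|\le M\le\mu Z$. By induction, all $z_t$ and $a_k$ have norm at most $Z$. By (2), the exact and sampled values of $D$ and $r$ at such multipliers have norm at most $B$. Thus $\|v_t\|\le B(1+2I_t/p)$, and

$$\mathbb E_t\|v_t\|^2\le B^2(5+4/p)\le5PB^2.\tag{6}$$

(b) Consider one run of the correction and write $y^\star=y^\star(x_t;\xi)$. We have $\nabla_2G_\xi(x_t,u_k)=Q_k(u_k-y^\star)$, where $Q_k$ is the average of $H_\xi(x_t,\cdot)$ over $[y^\star,u_k]$. In particular, $\|u_0-y^\star\|\le L_{g,0}/\mu$. Moreover,

$$u_{k+1}-y^\star=(I-\tau Q_k)(u_k-y^\star)+\tau\zeta_k,$$

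where the batch noise satisfies $\mathbb E_t\|\zeta_k\|\le\sigma/\sqrt{N_y}\le\rho$. Iterating (5) gives $\mathbb E_t\|u-y^\star\|\le(L_{g,0}+1)\rho/\mu$.

(c) Let $\bar a_k=\mathbb E_t[a_k\mid\xi,u]$, which has norm at most $Z$, and let $r_k=r_\xi(x_t,u,\bar a_k)$. The batches are fresh and $r_\xi$ is affine in $z$, so $\bar a_{k+1}=\bar a_k+\tau r_k$. Therefore $r_{k+1}=(I-\tau H_\xi(x_t,u))r_k$, and (5) gives $\|r_K\|\le B\rho$.

Together, (b) and (c) give

$$\kappa\,\mathbb E_t\,\mathcal E_\xi(x_t,u,\bar a_K)\le c\rho.\tag{7}$$

**Two uses of the model.** First apply (3) with $y=y^\star(x;\xi)$ and $z=H_\xi(x,y)^{-1}\nabla_2f_\xi(x,y)$. Here $\|z\|\le M/\mu\le Z$, $\|D_\xi\|\le B$, and $\mathcal E_\xi=0$. All values of $F_\xi$ are integrable: (b) gives $|F_\xi(x_0)-f_\xi(x_0,y_0)|\le ML_{g,0}/\mu$, and (3) bounds increments uniformly in $\xi$. Averaging (3) over $\xi$ shows that $F$ is differentiable, with $\nabla F=\mathbb E_\xi D_\xi$ at these points, and

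$$|F(x+h)-F(x)-\langle\nabla F(x),h\rangle|\le\Lambda\kappa^2\|h\|^2\qquad\text{for all }x,h.\tag{8}$$

Next let $m_t=\mathbb E_tv_t$. The weight $I_t/p$ is independent with mean one, so the two terms evaluated at $(x_t,y_t,z_t)$ cancel in expectation. Since $D_\xi$ is affine in $z$, this leaves $m_t=\mathbb E_tD_\xi(x_t,u,\bar a_K)$. For fixed $h$, apply (3) at $(x_t,u,\bar a_K)$, average using (7), and compare with (8):

$$|\langle\nabla F(x_t)-m_t,h\rangle|\le c\rho\|h\|+2\Lambda\kappa^2\|h\|^2.$$

Dividing by $\|h\|$ and letting $h\to0$ along each direction gives $\|\nabla F(x_t)-m_t\|\le c\rho$.

**Descent.** Take $h=-\alpha v_t$ in (8). By (6) and the inequality $-2\langle a,m\rangle\le-\|a\|^2+\|a-m\|^2$,

$$\mathbb E_tF(x_{t+1})\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2+\frac\alpha2c^2\rho^2+5\Lambda\kappa^2B^2P\alpha^2.$$

The iterates are bounded for fixed $T$, so all terms are integrable. Take expectations and sum over $t<T$ to obtain

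$$\mathbb E\|\nabla F(\widehat x_T)\|^2\le\frac{2\Delta}{\alpha T}+c^2\rho^2+10\Lambda\kappa^2B^2P\alpha=\frac{C_p}{\sqrt T}.\qquad\square$$

### B.2 Proof of Corollary 3

*Proof.* The accuracy and the bound on $T$ follow from Theorem 2. Let $N_g$ count single-sample partial gradients and $N_h$ count single-sample second-order products. From Algorithm 1,

$$\mathbb EN_g=T\big[3m_s+pB_c(KN_y+K+2N_e)\big],\qquad\mathbb EN_h=T\big[2m_s+pB_c(K+2N_e)\big].$$

For fixed $p$, substitute $T=O(\epsilon^{-4})$, $K=O(\log(2/\epsilon))$, and $N_y=O(1+\sigma^2\epsilon^{-2})$. $\square$
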